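# Correlated bandits at every scale, or: The price of minimizing mean-squared error online

Claude

*Autonomous unpublished manuscript*

## Abstract

In the correlated bandit problem of Boda and Prashanth, a learner observes two of $K$ jointly Gaussian arms per round and seeks the arm that estimates the others with least mean-squared error (MSE). Suppose that no arm explains more than $R$ units of the other arms' variance, and that the gaps are at least $\Delta$, a small fraction of $R$. For $1/K\le R\le 1$, we prove that the minimax budget for error probability $\delta$ is, up to universal constants,
$$\frac{K^2R\log(1/\delta)}{\Delta^2}\,\log\Big(2+\frac{K\Delta^2}{R^2\log(1/\delta)}\Big).$$
The last factor comes from correlations spread over many scales. No adaptive algorithm avoids it, yet it disappears as $\delta\to0$. For $1\le R\le K$, we prove matching bounds unless $\Delta/R$ or $\delta$ is very small. We also show that uniform sampling and successive rejects can lose a factor of order $\sqrt K/\log K$ or more, whichever estimator they use.

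## 1 Introduction

Suppose that one sensor out of $K$ is to be kept, and that the readings at the other sites will be predicted from it. Boda and Prashanth [4] posed this choice as a bandit problem in which each round reveals a sample from one pair of arms. When all gaps equal $\Delta$, their guarantee for successive rejects (SR) requires a budget of order $K^7\log K\log(K/\delta)/(l^2\Delta^2)$, where $l$ is the smallest variance. Their lower bound involves only the first power of the gaps, and they ask whether the square is necessary.

We determine how far these bounds can be improved. Three features make a sharp answer difficult:

(i) The MSE is quadratic in the correlations, so the cost of estimating it depends on their total strength $R$.

(ii) An arm may be good because of a few strong correlations, many weak ones, or a mixture. Each case calls for a different allocation of samples.

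(iii) The covariance matrix is positive semi-definite. Strong correlations force other correlations, which the learner might exploit.

Our contributions are as follows.

First, we give an estimator that samples pairs to random, data-dependent depths. It leads to an algorithm with budget $K^2R\log(1/\delta)/\Delta^2$ times a single logarithm, with no dependence on $l$.

Second, we show that a better estimator alone cannot make the algorithms of [4] optimal. On a class where $O(K^2\log K/\Delta)$ samples suffice, both need $\Omega(K^{5/2}/\Delta)$.

Third, our main result is a lower bound for all adaptive algorithms that matches the upper bound, logarithm included. For $R\le 1$, it covers every confidence level and arbitrarily small gaps. When $\Delta/R$ and $\delta$ are fixed small constants, it gives the budget
$$\Theta\Big(\frac{K^2}{R}\log\Big(2+\frac K{1+R}\Big)\Big)\qquad\text{throughout } 1/K\le R\le K. \tag{1}$$

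The closest sequel to [4] is by Ghosh et al. [8], who select subsets of arms. Their algorithm observes all arms in each round, and their lower bound, for selecting a pair, has order $K^2\log(1/\delta)/\Delta$. For detecting a vector $\theta\in\mathbb R^d$ from adaptively sampled coordinates, Castro [6] proves a lower bound of order $d/\|\theta\|^2$. In related ranking and clustering problems, [9, 13] attain this rate for unknown sparsity up to polylogarithmic factors. If arbitrary unit vectors may be probed, the norm can be estimated with no logarithmic loss [12]. In that model, a multiscale argument shows that non-adaptive randomized designs lose a logarithm [14]. Our logarithm survives full adaptivity. It also differs from that of Carpentier and Locatelli [5], which is the price of not knowing the gaps.

We borrow the use of random sampling depths from precision sampling [1], and the outer algorithm from [7]. Reducing many adaptively sampled sources to one stopped source follows Lee and Valiant [11]. Random-sign alternatives are classical in signal detection [3]. The main new steps are Lemmas 3 and 4, which show that an adaptive sample is worth no more than a constant times what it reveals about one scale.

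Section 2 sets up the problem and Section 3 presents the estimator. Section 4 treats the algorithms of [4]. Sections 5 and 6 state the upper and lower bounds. Section 7 contains the proofs, and Section 8 concludes.

## 2 Model

Let $K\ge3$ and $(X_1,\dots,X_K)\sim\mathcal N(0,\Sigma)$, with unknown variances $\sigma_i^2\in(0,1]$ and correlations $\rho_{ij}$. The MSE of arm $i$ is
$$\mathcal E_i=\sum_{j\ne i}\sigma_j^2(1-\rho_{ij}^2)=\operatorname{tr}\Sigma-\sigma_i^2-V_i,\qquad V_i=\sum_{j\ne i}\sigma_j^2\rho_{ij}^2 .$$
Thus $V_i$ is the variance that arm $i$ explains in the other arms. In each of at most $n$ rounds, a possibly randomized algorithm uses the past to choose a pair, and receives a fresh sample of that pair. It then recommends an arm $\hat A_n$.

Let $\mathcal C(R,\Delta)$ be the class of instances in which $\max_iV_i\le R$ and one arm $i^*$ satisfies $\mathcal E_i-\mathcal E_{i^*}\ge\Delta$ for all $i\neq i^*$. Taking $R=K$ leaves the correlations unrestricted. Since $V_i\le(\Sigma^2)_{ii}/\Sigma_{ii}\le\|\Sigma\|$, covariance matrices with bounded spectrum have $R=O(1)$.

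The *minimax budget* $n^*=n^*(K,R,\Delta,\delta)$ is the least $n$ for which some algorithm has $\mathbb P(\hat A_n\ne i^*)\le\delta$ on all of $\mathcal C(R,\Delta)$. The algorithm may know these four parameters.

Throughout, $0<\Delta\le R\le K$, $0<\delta\le1/4$ and $\lambda=\log(1/\delta)$. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\nu_\rho$ for the centered bivariate normal law with unit variances and correlation $\rho$.

## 3 MSE Estimation

The trace is common to all arms, so it suffices to estimate $\sigma_i^2+V_i$. A pull of $(i,j)$ gives
$$Y=\sqrt{\pi/2}\,\operatorname{sgn}(X_i)X_j,\qquad \theta:=\mathbb EY=\sigma_j\rho_{ij}.$$
Since $|Y|=\sqrt{\pi/2}\,|X_j|$, the variable $Y-\theta$ is $\varsigma$-sub-Gaussian for a universal $\varsigma\ge1$.

Fix integer powers of two $T\le M$ with $M\ge1$; we allow $T<1$. Put $\bar k=\log_2(M/T)$ and $t_k=2^kT$. For $1\le k\le\bar k$, *test $k$* averages $t_k$ fresh copies of $Y$. It passes if the average exceeds $3\varsigma/\sqrt{t_k}$ in absolute value. If $t_k<1$, it fails without sampling.

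> **Estimator $W$ of $\theta^2$**
>
> 1. Draw an integer $G\ge0$ with $\mathbb P(G\ge k)=2^{-k}$.
> 2. Run tests $G+1,\dots,\bar k$ in order. At the first failure, stop and return $W=0$.
> 3. Run the remaining tests. Let $J$ be the largest index of a failed test, or $0$ if none fails.
> 4. Form two fresh averages $Y',Y''$ of $M$ copies each. Return $W=2^JY'Y''$.

A negligible correlation is usually dropped in step 2. The weight $2^J$ exactly compensates for the chance of dropping a useful one. We estimate $V_i$ by summing independent copies of this estimator, one for each $j\ne i$. Define
$$\psi(\epsilon,\delta)=\frac{KR\lambda}{\epsilon^2}\log\Big(2+\frac{K}{R+R^2\lambda/\epsilon^2}\Big).$$

**Proposition 1 (MSE concentration).** *Let $R\ge1/K$, $V_i\le R$ and $0<\epsilon\le R$. Using at most $C\psi(\epsilon,\delta)$ pulls, one can estimate $\operatorname{tr}\Sigma-\mathcal E_i$ to within $\epsilon$ with probability at least $1-\delta$.*

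*Proof.* See Section 7.2.

The condition $R\ge1/K$ only pays for estimating $\sigma_i^2$. It can be dropped when the variances are known.

## 4 Uniform Sampling and Successive Rejects

Both algorithms of [4] discard many arms before sampling any pair deeply. This limits them, however they rank the arms.

**Theorem 1.** *Let $\Delta\le1/4$. Suppose an algorithm always discards $\lfloor K/2\rfloor$ arms before pulling any pair more than $t$ times. If $t\le c\sqrt K/\Delta$, it errs with probability at least $1/4$ on some instance in $\mathcal C(2\Delta,\Delta)$.*

*Proof.* See Section 7.3.

Uniform sampling has $t=n/\binom K2$, so it needs $n=\Omega(K^{5/2}/\Delta)$. The SR schedule of [4] has $t\le1+Cn/(K^2\log K)$ at phase $\lfloor K/2\rfloor$. For large $K$, it therefore needs $n=\Omega(K^{5/2}\log K/\Delta)$. By the next theorem, $O(K^2\log K/\Delta)$ samples suffice on this class when $\delta$ is constant and $\Delta\ge1/K$.

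## 5 Median Elimination

We combine Proposition 1 with median elimination [7]. Initially all arms are active. In phase $r=1,2,\dots$, estimate each active arm afresh, with accuracy and failure probability
$$\epsilon_r=(3/4)^r\Delta/8,\qquad\delta_r=2^{-r}\delta/3.$$
Keep the better half, rounded up, and stop when one arm remains.

**Theorem 2.** *If $R\ge1/K$, then*
$$n^*\le CK\psi(\Delta,\delta)=C\,\frac{K^2R\lambda}{\Delta^2}\log\Big(2+\frac{K}{R+R^2\lambda/\Delta^2}\Big).$$

*Proof.* See Section 7.4.

## 6 Lower Bound

The hard instances put equal energy on each of $L$ scales. Given $p\le1/4$ and $\omega>0$, set
$$p_\ell=p2^{-\ell},\qquad a_\ell^2=\omega/p_\ell,\qquad \ell=1,\dots,L. \tag{2}$$
An entry will have magnitude $a_\ell$ with probability about $p_\ell$, so its mean square is $L\omega$. Because its sign is random, $\tau$ samples will yield information of order only $p_\ell\min(1,\tau a_\ell^2)^2$ about scale $\ell$. The numbers $\tau a_\ell^2$ double with $\ell$, and hence
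$$\sum_\ell p_\ell\min(1,\tau a_\ell^2)^2=\omega\tau\sum_\ell\min\Big(\tau a_\ell^2,\frac1{\tau a_\ell^2}\Big)\le4\omega\tau. \tag{3}$$
The signal grows with $L$, but this bound does not.

### Problem transformations

We make an arm optimal by multiplying all its frequencies $p_\ell$ by $1+\beta$, with $\beta$ of order $\Delta/R$.

For $R\le1$, the random entries are the correlations between two groups of arms, and arms within a group are independent. Positive semi-definiteness then forces $V_i\le1$, so larger $R$ needs another construction. There, the entries are loadings on about $K/R$ latent factors. Each pull now probes a linear combination of an arm's loadings. We keep the loadings sparse and prove that such probes do not help.

### Main result

**Theorem 3.** *There is a universal $c_0>0$ such that the following hold whenever $\Delta\le c_0R$, even if all variances are known to equal one.*

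*(a) For every $R$, we have $n^*\ge cK^2R\lambda/\Delta^2$.*

*(b) If $R\le1$, then*
$$n^*\ge c\,\frac{K^2R\lambda}{\Delta^2}\log\Big(2+\frac{K\Delta^2}{R^2\lambda}\Big).$$

*(c) If $R\ge1$ and $\min(\Delta/R,\delta)\ge(R/K)^{1/20}$, then*
$$n^*\ge c\,\frac{K^2R\lambda}{\Delta^2}\log\Big(2+\frac KR\Big).$$

*Proof.* See Section 7.5.

Parts (b) and (c) match Theorem 2. Part (a) matches it whenever its logarithm is bounded. Together they give (1).

Both powers of the gap discussed in [4] therefore occur. For fixed $R$, the square is necessary. When $\Delta$ is proportional to $R\in[1/K,1]$, the budget has order
$$\frac{K^2}{\Delta}\,\lambda\log\Big(2+\frac K\lambda\Big).$$
This becomes proportional to $\log(1/\delta)$ only when $\delta$ is exponentially small in $K$. At constant confidence, extrapolating from the asymptotic error exponent understates the budget by a factor of order $\log K$.

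## 7 Proofs

### 7.1 Standard inequalities

*Bernstein's inequality.* Let $S$ be a sum of independent variables in $[0,b]$ with $\mathbb ES\le\bar\mu$. Then
$$\mathbb P(|S-\mathbb ES|>t)\le2e^{-t^2/(3\bar\mu b)}\qquad(0<t\le\bar\mu). \tag{4}$$
By a limit, this also holds for sums of independent Poisson variables with weights in $[0,b]$.

*Rosenthal's inequality* [10]. Martingale differences $\xi_t$ satisfy
$$\mathbb E\Big(\sum_t\xi_t\Big)^4\le C\,\mathbb E\Big[\Big(\sum_t\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\Big)^2+\sum_t\xi_t^4\Big]. \tag{5}$$

*Norm of a random sign matrix.* Let $\Theta$ have at most $K$ rows and columns, fixed entry magnitudes at most $a$, and independent uniform signs. If all rows and columns have Euclidean norm at most $b$, then
$$\mathbb E\|\Theta\|\le C(b+a\sqrt{\log K}). \tag{6}$$
This follows from the Gaussian bound of [2, Theorem 3.1] by Jensen's inequality.

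Finally, with $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, we have $H^2\le\mathrm{KL}\le\chi^2$.

### 7.2 Proof of Proposition 1

**Lemma 1.** *Put $\varphi=\theta^2+1/M$. For $|\eta|\le cT$,*
$$\mathbb Ee^{\eta(W-\theta^2)}\le\exp(C\eta^2\varphi/T).$$
*The number $N$ of pulls satisfies $N\le4M$ and $\mathbb EN\le24T(1+k_0+M\theta^2)$, where $k_0$ is the number of tests with $t_k\ge1$.*

*Proof.* Generate all tests and averages in advance. Then $W=BY'Y''$, where $B=2^J\mathbf 1\{G\ge J\}\le M/T$ and $\mathbb E[B\mid J]=1$.

If $\sqrt{t_k}|\theta|\ge6\varsigma$, test $k$ fails with probability at most $2e^{-t_k\theta^2/(8\varsigma^2)}$. Since $t_k\le M$, in all cases
$$\mathbb P(J=k)\le Ce^{-c2^kT\varphi}\qquad(k\ge1). \tag{7}$$
If $J=0$, then $B=1$. Given $J=k$, both $|B-1|$ and the variance of $B$ are at most $2^k$. Use $e^y\le1+y+y^2e^{|y|}$ and (7). For $|h|\le c'T\varphi$ with $c'$ small, this gives
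$$\mathbb Ee^{h(B-1)}\le1+Ch^2\sum_{k\ge1}2^ke^{-c2^kT\varphi}\le\exp\Big(\frac{Ch^2}{T\varphi}\Big). \tag{8}$$

Write $Y'Y''-\theta^2=\theta(\xi'+\xi'')+\xi'\xi''$, with $\xi',\xi''$ independent and $\varsigma/\sqrt M$-sub-Gaussian. By Cauchy–Schwarz, its moment generating function at $z$ is at most $e^{Cz^2\varphi/M}$ for $|z|\le cM$. Taking $z=\eta B$ and using $B^2\le BM/T$, we get
$$\mathbb E[e^{\eta W}\mid B]\le e^{hB},\qquad h=\eta\theta^2+C\eta^2\varphi/T.$$
For $|\eta|\le cT$ we have $|h|\le2|\eta|\varphi$, so (8) proves the first claim.

The tests cost at most $2M$ in total, so $N\le4M$. Let $q_k$ be the probability that tests $G+1,\dots,k$ all pass. If $t_k\theta^2\le1$, each test up to $k$ passes with probability at most $1/4$, by Chebyshev's inequality. In that case
$$q_k\le2^{-k}+\sum_{g<k}2^{-g-1}4^{g-k}\le2\cdot2^{-k}.$$
The sequence $q_k$ is non-increasing. Comparing with the last index that has $t_k\theta^2\le1$, or with index $0$ if there is none, gives $q_k\le2\cdot2^{-k}+4T\theta^2$ for every $k$. Substituting into
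$$\mathbb EN\le\sum_{k:\,t_k\ge1}t_kq_{k-1}+4Mq_{\bar k}$$
finishes the proof. ∎

To prove the proposition, let $T$ be the least power of two that is at least $C_1R\lambda/\epsilon^2$, with $C_1$ a large constant. Let $M$ be the least power of two that is at least $\max(T,K/R)$. The values of $\varphi$ sum over $j\ne i$ to at most $2R$. Lemma 1 and Chernoff's method give
$$\mathbb P\Big(\Big|\sum_{j\ne i}W_j-V_i\Big|>\epsilon/2\Big)\le2e^{-cT\epsilon^2/R}\le\delta/3.$$

If $M=T$, the cost is at most $2KT$. Otherwise $M<2K/R$, and the mean cost is at most $\bar\mu=72KT(1+k_0)$. Abort if more than $2\bar\mu$ pulls are needed. By (4), this has probability at most $2e^{-\bar\mu/(12M)}\le2e^{-3TR}\le\delta/3$. Moreover,
$$k_0\le1+\log_2\frac{M}{\max(T,1)}\le C\log\Big(2+\frac K{R+RT}\Big),$$
so the cost is at most $C\psi(\epsilon,\delta)$.

If $\epsilon\ge2$, estimate $\sigma_i^2$ by zero. Otherwise, averaging $C\lambda/\epsilon^2$ copies of $X_i^2$ gives accuracy $\epsilon/2$ with probability at least $1-\delta/3$. This fits the budget because $KR\ge1$. ∎

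### 7.3 Proof of Theorem 1

We allow a stopping time in the next lemma because Theorem 3 will need it.

**Lemma 2 (Random signs).** *Let $\tau$ be a bounded stopping time, and let $P_\rho$ be the law of i.i.d. samples from $\nu_\rho$ stopped at $\tau$. For $0<a\le1/2$ and $\bar P_a=(P_a+P_{-a})/2$,*
$$\mathrm{KL}(P_0\|\bar P_a)\le Ca^4\,\mathbb E_0\tau^2,\qquad H^2(P_0,\bar P_a)\le C\,\mathbb E_0\min(1,\tau a^2)^2 .$$

*Proof.* Write the samples as $(x_t,y_t)$, and put $r=a^2$ and $S=\sum_{t\le\tau}x_ty_t$. The likelihood ratio $\Lambda=d\bar P_a/dP_0$ satisfies
$$\log\Lambda=-\frac\tau2\log(1-r)-\frac r{2(1-r)}\sum_{t\le\tau}(x_t^2+y_t^2)+\log\cosh\frac{aS}{1-r}.$$
Wald's identities and $\log\cosh z\ge z^2/2-z^4/12$ give
$$\mathrm{KL}(P_0\|\bar P_a)\le\Big[\frac{\log(1-r)}2+\frac r{1-r}-\frac r{2(1-r)^2}\Big]\mathbb E_0\tau+Ca^4\,\mathbb E_0S^4 .$$
The bracket is at most $-\frac r2\big(1-\frac1{1-r}\big)^2\le0$. By (5), $\mathbb E_0S^4\le C\mathbb E_0\tau^2$. This proves the first bound.

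For the second, let $\Lambda'$ be the likelihood ratio at $\tau'=\min(\tau,\lceil a^{-2}\rceil)$, and let $E=\{\tau>\tau'\}$. Outside $E$ we have $\Lambda=\Lambda'$. Since $E$ is determined at time $\tau'$,
$$\mathbb E_0[(\sqrt\Lambda-1)^2;E]\le\mathbb E_0[\Lambda'+1;E]\le\mathbb E_0[2(\sqrt{\Lambda'}-1)^2+3;E].$$
Hence $H^2(P_0,\bar P_a)\le2\mathbb E_0(\sqrt{\Lambda'}-1)^2+3P_0(E)$. Now apply $H^2\le\mathrm{KL}$ and the first bound to $\tau'$. ∎

To prove the theorem, run the algorithm on $\Sigma=I$. Some arm $i$ is among the first $\lfloor K/2\rfloor$ discarded with probability at least $1/3$.

Now give arm $i$ correlations $\pm a$ with all other arms, with independent uniform signs and $a^2=2\Delta/(K-1)$. The matrix is positive definite because $2\Delta<1$. It has $V_i=2\Delta$ and $V_j=a^2\le\Delta$ for $j\ne i$, so it belongs to $\mathcal C(2\Delta,\Delta)$.

The discarded set depends only on the algorithm's randomness and the first $t$ samples of each pair. By Lemma 2, the divergence between the two laws of these samples is at most $CKa^4t^2\le C\Delta^2t^2/K$. For $t\le c\sqrt K/\Delta$, Pinsker's inequality bounds their total variation distance by $1/12$. So, for some choice of signs, the optimal arm is discarded with probability at least $1/4$. ∎

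### 7.4 Proof of Theorem 2

Call an estimate in phase $r$ bad if its error exceeds $\epsilon_r$. By Markov's inequality, with probability at least $1-3\delta_r$, the best active arm's estimate is not bad and fewer than half of the estimates are bad. Some retained arm is then within $2\epsilon_r$ of the best active arm. Since $\sum_r2\epsilon_r<\Delta$ and $\sum_r3\delta_r\le\delta$, the output is $i^*$ with probability at least $1-\delta$.

Phase $r$ has at most $4K2^{-r}$ arms. Also $\psi(\epsilon_r,\delta_r)\le Cr(16/9)^r\psi(\Delta,\delta)$, because the last factor of $\psi$ only decreases. Summing over $r$ proves the theorem. ∎

### 7.5 Proof of Theorem 3

A majority vote over a constant number of runs reduces error $1/4$ to $2^{-12}$. We may therefore assume $\delta\le2^{-12}$. Fix an algorithm with budget $n$ and error at most $\delta$ on $\mathcal C(R,\Delta)$. It can be run on any array of correlations in $(-1,1)$, even one that is not positive semi-definite, because it observes only pairs.

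Let $N_i$ count the pulls involving arm $i$, and define
$$m=\lfloor60n/K\rfloor,\qquad F_i=\{\hat A_n\ne i,\ N_i\le m\}.$$
Since $\sum_iN_i\le2n$, at most $1+K/30$ of the events $F_i$ fail. Thus, for any law $Q$ of the run and any set $I$ of arms,
$$\text{some }i\in I\text{ has }\quad Q(F_i)\ge1-\frac{1+K/30}{|I|}. \tag{9}$$
To decide $F_i$, we can stop the run just before the $(m+1)$st pull of arm $i$. All divergences below refer to this stopped run. Data processing gives $\mathrm{KL}(P\|P')\ge P(F)\log(1/P'(F))-\log2$, so
$$P(F_i)\ge1/4\ \text{ and }\ P'(F_i)\le4\delta\quad\Longrightarrow\quad\mathrm{KL}(P\|P')\ge\lambda/8. \tag{10}$$
In each part we bound $m$ from below and conclude from $n\ge Km/60$.

#### Part (a): a single scale

Under $Q$, let every correlation equal $\alpha=\sqrt{R/(16K)}$. Choose $i$ by (9), with $I$ the set of all arms. Raise the correlations of arm $i$ to $\alpha'>0$, where $\alpha'^2=\alpha^2+\Delta/(K-2)$. For $c_0\le1/48$, we have $\alpha'^2\le2\alpha^2$.

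The result is a valid one-factor model: arm $i$ has loading $\alpha'/\sqrt\alpha<1$, and the others have loading $\sqrt\alpha$. Arm $i$ is optimal with gap $\Delta$, and $V_i\le R$. Each pull of arm $i$ contributes
$$\mathrm{KL}(\nu_\alpha\|\nu_{\alpha'})\le C(\alpha'-\alpha)^2\le C\Delta^2/(KR).$$
By (10), $m\ge cKR\lambda/\Delta^2$.

#### Part (b): change of measure

For $u\in[1,2]$, let $\pi_u$ put mass $up_\ell/2$ on each of the values $\pm a_\ell$ in (2), and the remaining mass on zero.

**Lemma 3.** *Let $a_L\le1/2$ and $0<\beta\le1$. Give $d$ pairs independent correlations from $\pi_u$. Let $\mathbb P_u$ be the law of the transcript of an adaptive strategy that makes at most $m$ pulls. Then*
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_{1+\beta})\le C\beta^2\omega m .$$

*Proof.* First consider one pair, sampled until a bounded stopping time $\tau$. Put $\Lambda_\ell=d\bar P_{a_\ell}/dP_0$ and $D=\sum_\ell p_\ell(\Lambda_\ell-1)\ge-1/4$. The stopped samples have density $1+uD$ with respect to $P_0$. Therefore
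$$\mathrm{KL}\le\mathbb E_0\frac{\beta^2D^2}{1+(1+\beta)D}\le C\beta^2\,\mathbb E_0(\sqrt{1+D}-1)^2\le C\beta^2\sum_\ell p_\ell H^2(P_0,\bar P_{a_\ell}).$$
The last step uses convexity of $x\mapsto(\sqrt x-1)^2$. By Lemma 2 and (3), the right side is at most $C\beta^2\omega\,\mathbb E_0\tau$. Since $\pi_1(\{0\})\ge3/4$, it is also at most $C\beta^2\omega\,\mathbb E_{\pi_1}\tau$.

For $d$ pairs, generate each pair's sample sequence in advance. These sequences are independent. The log-likelihood ratio of the transcript is a sum of $d$ terms, the $j$th being the one-pair log-likelihood ratio of the samples read from pair $j$.

Condition on the strategy's randomness and on all sequences except the $j$th. The number $\tau_j$ of samples read from sequence $j$ is then a stopping time for it. So the $j$th term has expectation at most $C\beta^2\omega\,\mathbb E\tau_j$ under $\mathbb P_1$. Finally, $\sum_j\tau_j\le m$. ∎

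#### Part (b): clinching argument

Put $\kappa=K\Delta^2/(R^2\lambda)\le K$. By part (a), we may assume that $\kappa$ exceeds a large constant. Call $\lceil K/3\rceil$ arms *candidates* and the other $d\ge0.6K$ arms *targets*. We use matrices
$$\Sigma=\begin{pmatrix}I&\Theta\\ \Theta^{\mathsf T}&I\end{pmatrix},$$
where $\Theta$ has one row per candidate. For a small constant $c_1$, set
$$\mu=c_1R,\quad\beta=4\Delta/\mu,\quad p=1/4,\quad L=\lfloor\tfrac12\log_2\kappa\rfloor,\quad\omega=\mu/(dL).$$
Taking $c_0\le c_1/4$ ensures $\beta\le1$. Also, $a_L^2\le8\mu\sqrt\kappa/K\le8\mu/\sqrt K$.

A row $\theta\sim\pi_u^{\otimes d}$ has $\mathbb E\|\theta\|^2=u\mu$. Call it *$u$-typical* if $|\|\theta\|^2-u\mu|\le\Delta$. By (4), this fails with probability at most $2e^{-\lambda\sqrt\kappa/48}\le\delta$.

Under $Q$, draw the rows independently from $\pi_1^{\otimes d}$ conditioned on being $1$-typical. By (9), some candidate $i$ has $Q(F_i)\ge0.8$. Let $\Theta'$ consist of the other rows.

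By symmetry, each column of $\Theta'$ has expected squared norm at most $(K/3)(\mu+\Delta)/d\le0.7\mu$. By (4), all squared column norms are at most $0.8\mu$, except with probability $2Ke^{-c\sqrt K}$. Given magnitudes with this property, the signs remain independent and uniform, so (6) gives $\mathbb E\|\Theta'\|\le C\sqrt\mu$. For small $c_1$, the column bound and $\|\Theta'\|\le1/4$ therefore hold together with probability at least $0.9$. Fix such a $\Theta'$ with $Q(F_i\mid\Theta')\ge0.7$.

Under $\mathbb P_u$, keep this $\Theta'$ and draw row $i$ from $\pi_u^{\otimes d}$ without conditioning. Then $\mathbb P_1(F_i)\ge0.7(1-\delta)$. If row $i$ is $(1+\beta)$-typical, then:

- $\|\Theta\|\le1/4+\sqrt{3\mu}\le1/2$, so $\Sigma$ has eigenvalues in $[1/2,3/2]$;
- every target has $V_j\le0.8\mu+a_L^2\le\mu$;
- every other candidate has $V_j\le\mu+\Delta$;
- $\mu+3\Delta\le V_i\le3\mu\le R$.

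Such an instance belongs to $\mathcal C(R,\Delta)$ and has $i^*=i$. Hence $\mathbb P_{1+\beta}(F_i)\le2\delta$.

All pulls other than those pairing $i$ with a target can be simulated from $\Theta'$. Lemma 3 and (10) therefore give
$$m\ge\frac{c\lambda}{\beta^2\omega}\ge c\,\frac{KR\lambda}{\Delta^2}\log\kappa ,$$
which proves (b).

#### Part (c): change of measure

A *site* is a pair $x=(k,a)$ with $1\le k\le d$ and $a\in\{\pm a_1,\dots,\pm a_L\}$. Its weight is $p_x=p_\ell/2$ when $|a|=a_\ell$. For $u\in[1,2]$, draw independent counts $\Pi_x\sim\mathrm{Poisson}(up_x)$, and set
$$v=\sum_{x=(k,a)}\Pi_x\,a\,e_k\in\mathbb R^d, \tag{11}$$
where $e_k$ is the $k$th basis vector.

Let $g_b$ be the density of $\nu_\rho$, where $\rho$ is $b$ clipped to $[-1/2,1/2]$. A *probe* is a vector $z$ with $\|z\|\le1$ and at most $s$ nonzero coordinates. It returns a sample from $g_{\langle z,v\rangle}$.

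**Lemma 4 (Sparse probes).** *Let $a_L\le c$ and $0<\beta\le1$. Let $\mathbb P_u$ be the law of the transcript of an adaptive strategy that makes at most $m$ probes. There are laws $\tilde{\mathbb P}_u$ such that*
$$\mathrm{TV}(\mathbb P_u,\tilde{\mathbb P}_u)\le C\big(sp\sqrt m+me^{-c/a_L}\big),\qquad\mathrm{KL}(\tilde{\mathbb P}_1\|\tilde{\mathbb P}_{1+\beta})\le C\beta^2\omega m .$$

*Proof.* Condition on the strategy's randomness, and pad with zero probes to obtain exactly $m$ rounds. For the probe $z_t$ and a site $x=(k,a)$, write $f_t(x)=az_{tk}$. The sites with $f_t(x)\ne0$ have total weight at most $sp$.

Differentiating the log-density gives $|\log(g_{b+f}/g_b)(y)|\le C|f|(1+\|y\|^2)$. Thus, for $Y\sim g_b$ and $|f|\le a_L$, the ratio $r=(g_{b+f}/g_b)(Y)$ satisfies
$$\mathbb Er=1,\qquad\mathbb E(r-1)^4\le Cf^4. \tag{12}$$
Moreover, $r\le2$ for all such $f$ simultaneously, except with probability $Ce^{-c/a_L}$.

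*An auxiliary experiment.* Under $\tilde{\mathbb P}_u$, we postpone drawing each count until its site has been probed enough to matter. Initially every site is *open*, with $\Lambda_x=1$. In round $t$, the strategy chooses $z_t$ from its past observations, and we proceed as follows.

1. Put $b_t=\sum_{x\text{ closed}}\Pi_xf_t(x)$ and return $Y_t\sim g_{b_t}$.
2. For each open site $x$, multiply $\Lambda_x$ by $r_{t,x}=g_{b_t+f_t(x)}(Y_t)/g_{b_t}(Y_t)$.
3. Close each open site with $\Lambda_x>2$ or $\sum_{t'\le t}f_{t'}(x)^2>1$. Freeze its $\Lambda_x$ and draw $\Pi_x\sim\mathrm{Poisson}(up_x\Lambda_x)$.

After round $m$, draw $\Pi_x\sim\mathrm{Poisson}(up_x\Lambda_x)$ for the sites still open. Expectations in the rest of this proof refer to the auxiliary experiment. In it, each $\Lambda_x$ is a martingale.

*The divergence.* The final draws do not affect the transcript. Before them, $u$ enters only in step 3. The divergence from $\mathrm{Poisson}(y)$ to $\mathrm{Poisson}((1+\beta)y)$ is $y(\beta-\log(1+\beta))\le y\beta^2/2$. By the chain rule and data processing,
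$$\mathrm{KL}(\tilde{\mathbb P}_1\|\tilde{\mathbb P}_{1+\beta})\le\frac{\beta^2}2\sum_xp_x\,\mathbb E[\Lambda_x;\ x\text{ closes}].$$
Put $\tau_k=\sum_{t\le m}z_{tk}^2$, so that $\sum_k\tau_k\le m$. For $x=(k,a)$, the sum of $f_t(x)^2$ over the rounds in which $\Lambda_x$ is updated is at most $\min(2,\tau_ka^2)$. Before each update, $\Lambda_x\le2$. Hence (5) and (12) give
$$\mathbb E(\Lambda_x-1)^4\le C\,\mathbb E\min(1,\tau_ka^2)^2.$$
The closing rule implies
$$\Lambda_x\mathbf 1\{x\text{ closes}\}\le2(\Lambda_x-1)^4+2\cdot\mathbf 1\{\tau_ka^2>1\}.$$
Summing over sites with (3) proves the divergence bound.

*Total variation.* We compare the joint laws of $(Y_1,\dots,Y_m,\Pi)$. These variables determine the probes, the closing times and all $\Lambda_x$. Say that round $t$ has a *collision* if the sites that are open at its start and have $f_t(x)\ne0$ have total count at least two. In a round without a collision,
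$$g_{\langle z_t,v\rangle}(Y_t)=g_{b_t}(Y_t)\prod_{x\text{ open}}r_{t,x}^{\Pi_x}.$$
The auxiliary joint density is
$$\prod_tg_{b_t}(Y_t)\prod_xe^{-up_x\Lambda_x}\frac{(up_x\Lambda_x)^{\Pi_x}}{\Pi_x!}.$$
If there is no collision, the true joint density is the same expression with $e^{-up_x}$ in place of $e^{-up_x\Lambda_x}$. The ratio of the true density to the auxiliary one is then $e^{uZ}$, where $Z=\sum_xp_x(\Lambda_x-1)$. It follows that
$$\mathrm{TV}(\mathbb P_u,\tilde{\mathbb P}_u)\le\tilde{\mathbb P}_u(\text{some collision})+2\,\mathbb E|Z|.$$
The variable $Z$ is the final value of a martingale. By (12) and Minkowski's inequality, each increment has $L^2$ norm at most $Csp$. Thus $\mathbb E|Z|\le Csp\sqrt m$.

To bound collisions, realize $\Pi_x$ as $\mathsf N_x(up_x\Lambda_x)$ for independent unit-rate Poisson processes $\mathsf N_x$. Except with probability $Cme^{-c/a_L}$, every $r_{t,x}$ is at most $2$. In that case $\Lambda_x\le4$ and $\Pi_x\le\mathsf N_x(8p_x)$ for all $x$.

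At the start of round $t$, the processes of the open sites have not been read. Given the past, the sum of $\mathsf N_x(8p_x)$ over open sites with $f_t(x)\ne0$ is therefore Poisson with mean at most $8sp$. It reaches two with probability at most $32(sp)^2$. A union bound over rounds completes the proof, since the claim is trivial when $sp\sqrt m>1$. ∎

#### Part (c): clinching argument

Put $d=\lceil K/R\rceil$. By part (a), we may assume that $d$ exceeds a large constant. Then $\min(\Delta/R,\delta)\ge d^{-1/20}$, even after our initial reduction of $\delta$. Set
$$\mu=\frac18,\quad\beta=\frac{48\Delta}{\mu^2R},\quad p=d^{-7/8},\quad L=\Big\lfloor\frac{\log_2d}{80}\Big\rfloor,\quad\omega=\frac\mu{dL},\quad s=4d^{1/8}.$$
For small $c_0$, we have $d^{-1/20}\le\beta\le1$. Also, $a_L^2\le d^{-9/80}$.

Call a draw of (11) *$u$-typical* if each coordinate has total count at most one, the sum of all counts is at most $s$, and $|\|v\|^2-u\mu|\le\beta\mu/4$. By a union bound and (4), this fails with probability at most
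$$2dp^2+2e^{-cd^{1/8}}+2e^{-cd^{1/80}}\le\delta.$$
Typical vectors have $\|v\|^2\le1/2$ and entries of magnitude at most $a_L$.

Give each arm $j$ a vector $v_j$, and let $\rho_{jj'}$ be $\langle v_j,v_{j'}\rangle$ clipped to $[-1/2,1/2]$. If all vectors are typical, no clipping occurs. The matrix $\Sigma$ is then a Gram matrix plus a positive diagonal matrix, so it is a valid covariance.

Under $Q$, draw the vectors independently with $u=1$, conditioned on being $1$-typical. Choose $i$ by (9), with $I$ the set of all arms. Under $\mathbb P_u$, draw $v_i$ from (11) without conditioning, and the other vectors as under $Q$. Then $\mathbb P_1(F_i)\ge1/2$.

We next check that arm $i$ is optimal with high probability under $\mathbb P_{1+\beta}$. Condition on $v_i$ being $(1+\beta)$-typical. Let $\mu'\in[3\mu/4,5\mu/4]$ be the mean squared norm of a vector under $Q$. Given $v_j$, the variables $\rho_{jj'}^2$ for $j'\notin\{i,j\}$ are independent. By sign and permutation symmetry, each has mean $\mu'\|v_j\|^2/d$.

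The random signs also make every correlation $a_L$-sub-Gaussian. So each $\rho_{jj'}^2$ exceeds $b=8a_L^2\log K$ with probability at most $2K^{-4}$. Since $R\ge1$ and $Rd\ge K$,
$$\frac{\Delta^2}{Rb}\ge\frac{Rd^{1/80}}{8\log K}\ge\frac{K^{1/80}}{8\log K}.$$
In particular, $b\le\Delta$. Apply (4) to the terms truncated at $b$, with $\bar\mu=R$ and $t=\Delta$. A union bound shows that, with probability at least $1-1/K\ge1-\delta$,
$$\Big|V_j-\frac{K\mu'}d\|v_j\|^2\Big|\le4\Delta\qquad\text{for all }j. \tag{13}$$
Here four errors each contribute at most $\Delta$: the deviation in (4), the truncation bias, the omitted term $\rho_{ij}^2$, and replacing the number of summands by $K$.

We have $R/2\le K/d\le R$, and $\|v_i\|^2-\|v_j\|^2\ge\beta\mu/2$ for $j\ne i$. So (13) gives $\max_jV_j\le R$ and
$$V_i-V_j\ge\tfrac3{16}\beta\mu^2R-8\Delta=\Delta .$$
The instance thus belongs to $\mathcal C(R,\Delta)$ with $i^*=i$. Hence $\mathbb P_{1+\beta}(F_i)\le3\delta$.

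Regard the vectors $v_j$, $j\ne i$, as part of the strategy's randomness. A pull of $(i,j)$ is then a probe of $v_i$ with $z=v_j$, and all other pulls can be simulated.

If $m\le d^{6/5}$, the total variation bound of Lemma 4 is at most $Cd^{-3/20}\le\delta$. Then $\tilde{\mathbb P}_1(F_i)\ge1/4$ and $\tilde{\mathbb P}_{1+\beta}(F_i)\le4\delta$. Lemma 4 and (10) give
$$m\ge\frac{c\lambda}{\beta^2\omega}\ge c\,\frac{KR\lambda}{\Delta^2}\log\frac KR .$$
If $m>d^{6/5}$, the same conclusion holds because $\lambda/(\beta^2\omega)\le Cd^{11/10}\log^2d$. This proves (c). ∎

## 8 Conclusions

The cost of finding the minimum-MSE arm depends on the explained variance $R$ as well as on the gap. It includes a logarithm that counts the scales over which correlations can hide. We determined this cost up to constants for $1/K\le R\le1$, and for larger $R$ unless the relative gap or error probability is very small.

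In that remaining range, Theorem 2 and Theorem 3(a) differ by at most a factor of order $\log(2+K/R)$, and we have not closed this gap. Our algorithm also relies on Gaussianity and on knowledge of $R$. We leave open whether the same budget is attainable without them.
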